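# Convergence of deep neural networks for high-contrast elliptic interface problems: size polylogarithmic in the contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Irregular interfaces and large coefficient jumps are the usual reasons for applying neural networks to elliptic interface problems, but existing convergence theory does not show that networks handle them better than meshes. We prove that they can. For any semialgebraic arrangement of materials in $\mathbb R^d$ and piecewise analytic data of contrast at most $\kappa$, a deep ReQU or tanh network of size $O(\log^{2d+2}(\kappa/\varepsilon))$ approximates the solution to accuracy $\varepsilon$ in the energy norm. Cross points, curved edges, cusps and touching inclusions are allowed. The hidden layers do not depend on the data, and the output layer minimizes a convex physics-informed loss on polylogarithmically many points. On a checkerboard, relative error $1/4$ already requires order $\sqrt\kappa$ unknowns for every piecewise polynomial method, and a power of $\kappa$ for ReQU networks of bounded depth. With a curved edge, it requires order $\sqrt\kappa$ neurons for ReLU networks of any depth.

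**Keywords:** Elliptic interface problems; High contrast; Convergence analysis; Neural networks.

## 1. Introduction

Physics-informed neural networks (PINNs) [2] and the deep Ritz method [3] represent the solution of a differential equation by a network and fit it to the equation at finitely many points. They need no mesh, which makes them attractive when the geometry is complicated.

Elliptic interface problems are such a case. Their difficulty comes from the shape of the interface and from the contrast $\kappa$ of the coefficient, and it is worst when the two interact. Finite element estimates that are robust in $\kappa$ typically assume smooth interfaces or a monotone ordering of the coefficients around junctions [5, 6]. Kellogg's checkerboard [4] satisfies neither assumption. Its solution behaves like $|x|^\lambda$ with $\lambda\asymp\kappa^{-1/2}$, so a fixed fraction of the energy lies within distance $e^{-c\sqrt\kappa}$ of the cross point.

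Many network methods have been proposed for interface problems. Some use one network for each material [7], and others build singular functions into the architecture [8]. Wu, Zhu, Tang and Lu [1] proved that PINNs converge in the piecewise $H^2$ norm, for a smooth interface and fixed coefficients. Hu and Wu [9] obtained algebraic $L^2$ rates for randomized networks, with a stability constant explicit in the contrast, assuming a $C^2$ interface and a piecewise Barron solution. For corner and edge singularities, Marcati, Opschoor, Petersen and Schwab [10] proved the size bound $O(\log^{2d+1}(1/\varepsilon))$ on polygons and Fichera-type polyhedra; see also [11]. These exponential rates come from emulating $hp$ finite elements and rest on weighted analytic regularity [12].

None of these results gives networks an advantage over meshes. The smooth theories exclude the singularities that make high contrast expensive, and the emulation of a mesh inherits its cost. In this paper we prove an exponential advantage in the contrast. The main contributions are as follows.

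- For every semialgebraic geometry in every dimension, networks of size polynomial in $\log(\kappa/\varepsilon)$ reach energy error $\varepsilon$. Nothing is assumed about the regularity of the solution or the ordering of the coefficients.
- The same accuracy is reached by training only the output layer, on a number of points polynomial in $\log(\kappa/\varepsilon)$.
- Piecewise polynomials, ReQU networks of bounded depth and ReLU networks of any depth all need a power of $\kappa$.

The proof has two parts. First, local averages of the solution depend holomorphically on their position, on discs that do not shrink with $\kappa$. This treats any single length scale at polylogarithmic cost. Near an edge, however, the number of relevant dyadic scales is a power of $\kappa$. We show that the solution is there, up to a negligible error, holomorphic in the *logarithm* of the scale on a half-plane. Hence $O(\log^2\kappa)$ scales determine all the others, and a deep network finds the scale of its input by binary search.

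Several tools are borrowed. Section 6.2 builds on Valette's Lipschitz geometry [13–15], on a Bernstein inequality in the spirit of Roytwarf and Yomdin [16], and on the pull-back argument of shape holomorphy [17]. The subdivision in Section 6.3 is related to $hp$ meshes and to the complex cells of [18]. Comparison with flat interfaces follows Li and Vogelius [19], and the binary search is a form of bit extraction [20].

Section 2 fixes notation and Section 3 defines the loss. Section 4 states the upper bounds, and Section 5 gives two examples with lower bounds. The proofs are in Section 6, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Notations

We write $B(x,r)$ for a ball and $D_r$ for the planar disc of radius $r$ about $0$. Constants $C,c>0$, and those implicit in $\asymp$, may depend on the geometry, on the radius $r_0$ below, and on the definable families under discussion. They never depend on $\kappa$, $\varepsilon$ or the data.

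A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. *Definable* means globally subanalytic, a class that contains the semialgebraic sets. For $Y\subset\mathbb R^m\times\mathbb R^n$, the fibre over $t$ is $Y_t$. We use the standard properties of both classes freely [15, 23]: closure under first-order definitions, cell decomposition, dimension theory, and uniform bounds on the number of components of fibres.

A *Lipschitz graph in the direction $\mathbf e$* is a definable family of sets $\{x'+\xi_t(x')\mathbf e:x'\perp\mathbf e\}$, where the $\xi_t$ are uniformly Lipschitz. We need four further results. All partitions are finite and definable.

**(D1)** [21] Every definable function is piecewise given by terms. Terms are built from coordinates and constants by sums, products, reciprocals, roots and restricted analytic functions. A restricted analytic function is analytic near a cube $[-1,1]^k$ and is set to zero outside the cube. Reciprocals of $0$ and roots of negative numbers are set to zero.

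**(D2)** [22, 15] For definable $F(t,s)$ with $s\in\mathbb R$, there is a partition such that $|F|\asymp\alpha(t)|s-\theta(t)|^p$ on each piece. Here $\alpha,\theta$ are definable, $p\in\mathbb Q$, and the graph of $\theta$ misses the piece.

**(D3)** [15, Section 3.1] There is a finite set of directions in $\mathbb R^n$ with the following property. Every partition of $\mathbb R^m\times\mathbb R^n$ is refined by a cell decomposition in which, for each cell $Y$ with open fibres, $\partial Y_t$ lies in finitely many Lipschitz graphs in one of these directions.

**(D4)** [14, Section 4] Let $X$ be definable with every $X_t\subset\mathbb R^n$ of empty interior. After a partition of the parameter space, $X_t\subset H_1\cup\dots\cup H_q$, where $H_k$ is a Lipschitz graph in a direction $\mathbf e_k$. For $k<q$, the set $H_{k+1}$ is also a Lipschitz graph in the direction $\mathbf e_k$, lies on or above $H_k$, and has the same region below it for $\mathbf e_k$ and $\mathbf e_{k+1}$.

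### 2.2. Neural networks

We use feed-forward networks with skip connections. Each neuron applies the activation to an affine function of the inputs and earlier neurons. The outputs are affine functions of the inputs and neurons. The *size* is the total number of neurons, outputs and nonzero weights. The *depth* is the length of the longest chain of neurons. For a network $\Phi$, let $V(\Phi)$ be the span of its outputs. Choosing an element of $V(\Phi)$ amounts to choosing an output layer.

Unless stated otherwise, the activation is $\mathrm{ReQU}(t)=t_+^2$. Such networks are $C^1$. Since $t^2=t_+^2+(-t)_+^2$, a sum or product is computed exactly at bounded cost. So is the step
$$\mathsf H(t)=2t_+^2-4(t-\tfrac12)_+^2+2(t-1)_+^2,$$
which equals $0$ for $t\le0$ and $1$ for $t\ge1$.

### 2.3. Elliptic interface problems

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $\Omega_1,\dots,\Omega_I$ be disjoint open subsets whose closures cover $\Omega$. We consider
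$$
\begin{aligned}
-\nabla\cdot(a\nabla u+\mathbf F)+bu&=f&&\text{in each }\Omega_i,\\
[\![u]\!]=0,\qquad[\![(a\nabla u+\mathbf F)\cdot\mathbf n]\!]&=0&&\text{on the interfaces},\\
u&=0&&\text{on }\partial\Omega,
\end{aligned}\tag{2.1}
$$
with scalar $a\ge1$ and $b\ge0$. The field $\mathbf F$ prescribes the flux jumps. Jumps of $u$ and boundary values given by a piecewise analytic function $w$ are removed by subtracting $w$. This replaces $\mathbf F$ by $\mathbf F+a\nabla w$ and $f$ by $f-bw$.

The weak solution $u^*\in H_0^1(\Omega)$ satisfies $\mathcal B(u^*,v)=\mathcal R(v)$ for all $v\in H^1_0(\Omega)$, where
$$\mathcal B(u,v)=\int a\nabla u\cdot\nabla v+buv,\qquad\mathcal R(v)=\int fv-\mathbf F\cdot\nabla v.$$
We extend $u^*$ by zero. The energy norm is given by $\|v\|_E^2=\int_\Omega a|\nabla v|^2+bv^2$.

## 3. Neural network methods for high-contrast interface problems

At junctions $u^*$ need not be piecewise $H^2$, so we use a loss of Ritz type [3] instead of the strong residuals of [1]. Fix an open cube $Q\supset\overline\Omega$ and a penalty $\gamma\ge1$. Extend the data by
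$$a=b=\gamma,\qquad f=0,\qquad\mathbf F=0\qquad\text{on }\Omega_0:=\mathbb R^d\setminus\overline\Omega.\tag{3.1}$$
For points $x_j\in Q$ and weights $w_j>0$, the empirical loss is
$$\mathrm{Loss}_m(v)=\sum_{j=1}^mw_j\Big(\tfrac12a|\nabla v|^2+\tfrac12bv^2+\mathbf F\cdot\nabla v-fv\Big)(x_j).\tag{3.2}$$
On $V(\Phi)$ it is a convex quadratic function of the output layer. It uses no interface points or normals.

## 4. Main results

**Assumption 4.1 (Geometry).** The sets $\Omega,\Omega_1,\dots,\Omega_I$ are semialgebraic.

The subdomains need not be Lipschitz or connected. Polyhedral composites, spline-bounded solids and arbitrary finite unions of balls are included.

**Assumption 4.2 (Data).** Fix $r_0>0$. The data are *$\kappa$-admissible* if their restrictions $a_i,b_i,f_i,\mathbf F_i$ to $\Omega_i$ extend holomorphically to $\{x\in\mathbb C^d:\operatorname{dist}(x,\Omega_i)<r_0\}$, are bounded there by $\kappa$, and satisfy there
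$$|a_i|\ge1,\qquad|\operatorname{Im}a_i|\le\operatorname{Re}a_i,\qquad|\operatorname{Im}b_i|\le\operatorname{Re}b_i.$$

For example, the $a_i$ may be arbitrary constants in $[1,\kappa]$.

**Theorem 4.1.** *Under Assumption 4.1, for all $\kappa\ge2$ and $0<\varepsilon<1$ there is a network $\Phi$ of size at most*
$$C\log^{2d+2}(\kappa/\varepsilon)$$
*such that, for all $\kappa$-admissible data, some $v\in V(\Phi)$ satisfies*
$$\|u^*-v\|_E\le\sqrt\kappa\,\|u^*-v\|_{H^1(Q)}\le\varepsilon.$$
*The activation may be ReQU or tanh.*

**Theorem 4.2.** *In the same setting, one can choose such a network $\Phi$, a penalty $\gamma$, and $m\le C\log^{5d+4}(\kappa/\varepsilon)$ points and weights with the following property. For all $\kappa$-admissible data, $\mathrm{Loss}_m$ has a unique minimizer $u_m\in V(\Phi)$, and $\|u^*-u_m\|_E\le\varepsilon$.*

**Remark 1.** The hidden layers, points and weights depend only on the geometry, $r_0$, $\kappa$ and $\varepsilon$. We prove that they exist, not that gradient descent finds them. We assume exact arithmetic and do not bound the network weights. Very large gradients cannot be avoided, since lengths of order $e^{-c\sqrt\kappa}$ must be resolved.

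## 5. Examples

Two explicit problems show that Theorem 4.1 has no analogue for the other standard approximation classes.

### 5.1. An interface problem with a cross point

In polar coordinates $(\rho,\theta)$, let $a=\kappa$ where $|\theta|<\pi/4$ or $|\theta-\pi|<\pi/4$, and $a=1$ elsewhere. Kellogg's solution [4] of $\nabla\cdot(a\nabla U)=0$ is
$$U=\rho^\lambda\phi(\theta),\qquad\lambda=\tfrac4\pi\arctan\kappa^{-1/2}.$$
Here $\phi=\cos\lambda\theta$ on $[-\frac\pi4,\frac\pi4]$, $\phi=\sqrt\kappa\sin\lambda(\frac\pi2-\theta)$ on $[\frac\pi4,\frac{3\pi}4]$, and $\phi(\theta+\pi)=-\phi(\theta)$.

The function $(1-(\rho-1)_+^2)U$ solves (2.1) on $\{\rho<2\}$ with $b=0$ and $\mathbf F=0$. If the four sectors are cut along $\rho=1$, its data are $C\kappa$-admissible. Hence Theorem 4.1 applies to $U$ on $\{\rho<1\}$.

### 5.2. An interface problem with a curved edge

In $\mathbb R^3$, put $R=(x_1^2+x_2^2)^{1/2}$ and $(R-3,x_3)=\rho(\cos\theta,\sin\theta)$. The same function $U$ solves $\nabla\cdot(\hat a\nabla U)=0$ in the solid torus $\{\rho<2\}$, with $\hat a=6a/R$. The same cutoff shows that Theorem 4.1 applies on $\{\rho<1\}$.

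**Theorem 5.1.** *Let $\kappa$ be large, and suppose $\|U-v\|_E\le\frac14\|U\|_E$, with norms taken over $\{\rho<1\}$.*

1. *In Example 5.1, let $v$ be a polynomial of degree $p_K$ on each of finitely many disjoint open cells $K$, of any shape, covering the disc up to a null set. Gradients are taken cellwise. Then $\sum_Kp_K\ge\sqrt\kappa/40$.*
2. *In Example 5.1, if $v$ is a ReQU network with $N$ neurons, then $N\ge c\log\kappa$. If its depth is at most $D$, then $N\ge c_D\kappa^{1/(2D)}$ for $\kappa\ge\kappa_D$.*
3. *In Example 5.2, if $v$ is a ReLU network with $N$ neurons, of any depth and with any weights, then $N\ge c\sqrt\kappa$.*

Part 1 covers adaptive, anisotropic, unfitted and discontinuous $hp$ spaces that are polynomial in the physical coordinates. It does not cover spaces enriched with singular functions.

## 6. Proofs

### 6.1. Reduction to the whole space

With the extension (3.1), the form $\mathcal B$ is coercive on $H^1(Q)$ and on $H^1(\mathbb R^d)$, uniformly in $\kappa$ and $\gamma$. Write $\|v\|_{\mathcal B}^2=\mathcal B(v,v)$.

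**Lemma 6.1.** *In either space, the solution $u_\gamma$ of $\mathcal B(u_\gamma,\cdot)=\mathcal R$ satisfies $\|u_\gamma-u^*\|_{\mathcal B}\le C\kappa^2\gamma^{-1/2}$.*

*Proof.* The functional $\mathcal B(u_\gamma-u^*,v)=\mathcal R(v)-\mathcal B(u^*,v)$ is bounded by $C\kappa^2\|v\|_{H^1(\Omega)}$ and vanishes on $H^1_0(\Omega)$. So we may replace $v$ by a Sobolev extension of its restriction to the exterior of $\Omega$. That extension has $H^1$ norm at most $C\gamma^{-1/2}\|v\|_{\mathcal B}$. ∎

Take $\gamma=C(\kappa/\varepsilon)^6$ and rename this number $\kappa$. Let $u$ be the solution on $\mathbb R^d$. For the ReQU case of Theorem 4.1 it suffices to find, for large $\kappa$, a network independent of the data with
$$\operatorname{size}\Phi\le C\log^{2d+2}\kappa,\qquad\inf_{v\in V(\Phi)}\|u-v\|_{H^1(Q)}\le C/\kappa.\tag{6.1}$$
For compactly supported Lipschitz functions $\chi$ we have
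$$\|u\|_{H^1}+\|u\|_{L^\infty}\le C\kappa,\qquad\|\chi u\|_{H^1}\le C\kappa^2\|\chi\|_{H^1}.\tag{6.2}$$
The $L^\infty$ bound is Stampacchia's, obtained by testing with $(\pm u-k)_+$. It uses no upper bound on $a$ or $b$. The last bound follows by testing with $\chi^2u$.

### 6.2. Holomorphic dependence of local averages

**Lemma 6.2.** *In a definable family of holomorphic functions $g$ on the unit disc, $\sup_{|\zeta|\le1/2}|g|\le C\sup_{(-1,1)}|g|$.*

*Proof.* There is $p$ such that each nonconstant member takes each value at most $p$ times. If the claim fails, there are multiples $g_k$ of such members for which the left side is $1$ and the right supremum tends to $0$. Fix $2p+1$ disjoint concentric annuli in $\{1/2<|\zeta|<1\}$. On one of them, infinitely many $g_k$ omit the values $1$ and $2$. By Montel's theorem a subsequence converges there locally uniformly. The limit vanishes at real points, so it is zero. This contradicts the maximum principle. ∎

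The next lemma is a uniform version of a result of Valette [13], and we follow his argument.

**Lemma 6.3.** *For definable $F(t,x)$, $x\in\mathbb R^n$, there is a partition on each piece of which*
$$|F(t,x)|\asymp\alpha(t)\prod_j\operatorname{dist}(x,Y^j_t)^{p_j},$$
*where $\alpha$ and the finitely many $Y^j$ are definable and the distances are positive.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. The induction hypothesis covers functions that are constant along some direction, by taking cylinders for the $Y^j$.

Apply (D2) in each direction of (D3), take a common refinement, and apply (D3). On a cell whose fibres are not open, one coordinate is a function of the others and of $t$, so induction applies.

On a cell $Y$ with open fibres, use coordinates $(x',x_n)$ adapted to its direction. Then $|F|\asymp\alpha(t,x')|x_n-\theta(t,x')|^p$ with $(x',\theta)\notin Y_t$. The segment from $x$ to $(x',\theta)$ meets $\partial Y_t$, and hence one of finitely many Lipschitz graphs $x_n=\xi_t(x')$. Thus
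$$|x_n-\theta|\asymp\max\{|x_n-\xi_t|,\ |\xi_t-\theta|\}.$$
The first entry is comparable to the distance from $x$ to that graph. The second entry and $\alpha$ are covered by induction. Partition according to which graph is met and which entry is larger. ∎

Write $t=(s,\tau)\in\mathbb R\times\mathbb R^m$ and $t+\zeta=(s+\zeta,\tau)$. A *gauge* is a function $\delta(t)=c\min\{1,\operatorname{dist}(s,\Sigma_\tau)\}$, where $0<c\le1$ and $\Sigma$ is definable with finite fibres. Finitely many gauges have a common smaller one.

A *motion* of $\mathbb R^n$ is a definable family of maps $h_{t,\zeta}:\mathbb R^n\to\mathbb C^n$, for $|\zeta|<\delta(t)$. It is holomorphic in $\zeta$, real for real $\zeta$, equal to the identity at $\zeta=0$, and satisfies $\operatorname{Lip}(h_{t,\zeta}-\mathrm{id})\le\frac12$. In the next two definitions the gauge may be decreased.

- The motion *preserves* a set $Y$ if $h_{t,\zeta}(Y_t)=Y_{t+\zeta}$ for real $\zeta$.
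- It *carries* a function $F$ if $F(t+\zeta,h_{t,\zeta}(x))$ has a definable extension $\widetilde F$, holomorphic in $\zeta$, with $|\widetilde F-F(t,x)|\le\frac12|F(t,x)|$.

By the Schwarz lemma, both constants $\frac12$ may be replaced by any positive constants at the cost of decreasing the gauge.

**Lemma 6.4.** *Any finitely many definable functions $F(t,x)$ are carried by a common motion.*

*Proof. Step 1: for each $F$ there are finitely many definable sets such that every motion preserving them carries $F$.*

Suppose a motion preserves the pieces and the sets $Y^j$ of Lemma 6.3. For real $\zeta$, it changes the distances by at most a factor $2$. By (D2), $\alpha(t+\zeta)\asymp\alpha(t)$ if $c\le\frac12$ and $\Sigma_\tau$ contains the centres $\theta(\tau)$ and the endpoints of the pieces for $\alpha$. Hence
$$|F(t+\zeta,h_{t,\zeta}(x))|\le C|F(t,x)|\qquad\text{for real }\zeta.$$
By Lemma 6.2 and the Schwarz lemma, $F$ is then carried as soon as a definable holomorphic extension exists.

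By (D1), after preserving further sets, we may assume that $F$ is a term. We construct the extension by induction on the term, all proper subterms being carried. Coordinates, constants, sums and products are immediate. For a reciprocal or root $G^p$, the sign of $G$ is constant along the real motion. The extension is $G(t,x)^p(\widetilde G/G(t,x))^p$, or zero in the exceptional cases.

For a restricted analytic function of $G_1,\dots,G_k$, preserve the set where $(G_j)\in[-1,1]^k$. Off this set the extension is zero. On it, for a small gauge, $(\widetilde G_j)$ stays in a compact complex box near which the function is holomorphic. Its restriction to that box is definable. This proves Step 1.

*Step 2: construction of a motion preserving finitely many sets $Y^j$.*

We use induction on $n$. For $n=0$ it suffices to choose the gauge. For $n\ge1$, apply (D4) to $\bigcup_j\partial Y^j_t$. Choose the gauge so that $t+\zeta$ stays in one piece of the parameter partition for real $\zeta$, and treat each piece separately.

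For $x'\in\mathbf e_1^\perp$ define
$$p_1=x'+\xi\mathbf e_1\in H_1,\qquad p_{k+1}=p_k+l_k\mathbf e_k\in H_{k+1},\qquad l_k\ge0.$$
Each $p_k$ is a uniformly bi-Lipschitz parametrization of $H_k$. Join these points by segments. Add a ray from $p_1$ in the direction $\mathbf e_0=-\mathbf e_1$ and a ray from $p_q$ in the direction $\mathbf e_q$. Since the regions below the $H_k$ are nested, these broken lines partition $\mathbb R^n$. So
$$x=p_1(x')+\sum_{k=0}^q\mu_k\mathbf e_k,$$
where $\mu_k$ is the length travelled on the $k$th piece in going from $p_1$ to $x$. The functions $x'$ and $\mu_k$ of $x$ are uniformly Lipschitz on each of the closed regions cut out by consecutive $H_k$, and therefore on $\mathbb R^n$.

The open segments and rays miss every $H_k$, so each lies inside or outside each $Y^j_t$. By induction and Step 1, there is a motion $g$ of $\mathbf e_1^\perp$ that carries $\xi$, the $l_k$, and the indicator functions recording which vertices, open segments and open rays lie in $Y^j_t$. With $0/0=0$, set
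$$h_{t,\zeta}(x)=g_{t,\zeta}(x')+\widetilde\xi\,\mathbf e_1+\mu_0\mathbf e_0+\sum_{0<k<q}\mu_k\frac{\widetilde l_k}{l_k}\,\mathbf e_k+\mu_q\mathbf e_q.$$
This is definable, holomorphic in $\zeta$, and the identity at $\zeta=0$. For real $\zeta$ it maps the broken line of $(t,x')$, piece by piece, onto that of $(t+\zeta,g_{t,\zeta}(x'))$. Hence it preserves the $Y^j$.

For real $\zeta$ it is also uniformly Lipschitz in $x$. Indeed, $0\le\mu_k\le l_k$ and $0\le\widetilde l_k\le\frac32l_k$. So $\mu_k\widetilde l_k/l_k$ has bounded gradient where $l_k>0$, is continuous, and vanishes where $l_k=0$. Lemma 6.2, applied to the components of $h_{t,\zeta}(x)-h_{t,\zeta}(y)$, extends the Lipschitz bound to complex $\zeta$. The Schwarz lemma then gives $\operatorname{Lip}(h_{t,\zeta}-\mathrm{id})\le\frac12$ for a smaller gauge. ∎

Consider a family of real functions $J$ on $\mathbb R^p$, each with a majorant $\bar J$. Call it *tame* if, for every definable map $\varphi$ into $\mathbb R^p$, there is one gauge $\delta$ such that every $\zeta\mapsto J(\varphi(t+\zeta))$ extends holomorphically to $|\zeta|<\delta(t)$ with modulus at most $\bar J(\varphi(t))$. Tameness is preserved by definable substitutions. By Lemma 6.4 with $n=0$, a definable function $F$ is tame with majorant $2|F|$.

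Put $\|\omega\|_*=\sup\{\int|\omega v|:\|v\|_{H^1(\mathbb R^d)}\le1\}$.

**Lemma 6.5.** *Let $\omega(t,x)$ be definable, with each $\omega(t,\cdot)$ bounded and of bounded support. As $\kappa$ and the admissible data vary, the functions $J(t)=\int\omega(t,x)u(x)\,dx$ form a tame family with $\bar J(t)=C\kappa\|\omega(t,\cdot)\|_*$.*

*Proof.* Absorb $\varphi$ into $\omega$. Take a motion $h=h_{t,\zeta}$ that carries $\omega$, the coordinates, and the indicators of $\Omega_0,\dots,\Omega_I$. Put $\Delta=\det Dh$ and $\mathbf G=\Delta\,Dh^{-1}Dh^{-T}$. For a small gauge, $|h(x)-x|<r_0$ on $\Omega$, $|\Delta-1|\le\frac14$ and $|\mathbf G-I|\le\frac14$.

For real $\zeta$, the function $u\circ h$ solves the pulled-back problem. On $\Omega_i$ its coefficients are $(a_i\circ h)\mathbf G$ and $(b_i\circ h)\Delta$. By Cauchy's estimates, these coefficients and the pulled-back sources are holomorphic in $\zeta$ with values in $L^\infty$. Assumption 4.2 gives
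$$\operatorname{Re}\big((a_i\circ h)\,\mathbf G\xi\cdot\bar\xi\big)\ge(2^{-1/2}-\tfrac14)\,|a_i\circ h|\,|\xi|^2\qquad(\xi\in\mathbb C^d),$$
and likewise for $b_i$. So the complex problem is coercive with a constant independent of $\kappa$. Its solution $\widetilde u$ is holomorphic in $\zeta$, and $\|\widetilde u\|_{H^1}\le C\kappa$. Since $|\widetilde\omega|\le\frac32|\omega|$, the required extension is $\int\widetilde\omega\,\widetilde u\,\Delta\,dx$. ∎

### 6.3. Network approximation of local averages

We use one interpolation scheme twice. Given $c\in(0,1]$ and an integer $L\ge2$, divide $[2^{-L},1-2^{-L}]$ into $O(L)$ intervals. Each has length at most $\frac c4\min(\nu,1-\nu)$, where $\nu$ is its midpoint. Take $L+1$ Chebyshev nodes in each interval. This gives $O(L^2)$ nodes $\nu_j$ and piecewise polynomial Lagrange functions $\Lambda_j$.

Suppose $g$, possibly Hilbert-valued, extends holomorphically with norm at most $1$ to each disc $|\zeta-\nu|<c\min(\nu,1-\nu)$, $0<\nu<1$. By Cauchy's estimates and the standard bound for Chebyshev nodes,
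$$\Big\|g(\nu)-\sum_j\Lambda_j(\nu)g(\nu_j)\Big\|\le2^{-L},\qquad\sum_j|\Lambda_j(\nu)|\le CL\qquad\text{on }[2^{-L},1-2^{-L}].\tag{6.3}$$

**Lemma 6.6.** *Let $J(y,\tau)$, $y\in\mathbb R^n$, range over a tame family. For all $\tau$ and $L$ there are a network $\Phi$ of size at most $CL^{2n}$ and a set $X$ of measure at most $C2^{-L}$ with the following property. For every $J$, some $v\in V(\Phi)$ satisfies*
$$|J(y,\tau)-v(y)|\le C2^{-L}\sup_{[0,1]^n}\bar J(\cdot,\tau)\qquad\text{on }[0,1]^n\setminus X.$$
*The constant does not depend on $\tau$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Write $y=(y',s)$ and take a gauge for the variable $s$. List $0$, $1$ and the points of $\Sigma_{(y',\tau)}$ between them by definable functions $0=\beta_0\le\dots\le\beta_q=1$. Put $w_i=\beta_{i+1}-\beta_i$. Then (6.3) applies to $\nu\mapsto J(y',\beta_i+\nu w_i,\tau)$.

These functions form a tame family in $(y',\nu,\tau)$. Apply the induction hypothesis to it at each node $\nu=\nu_j$, and also to the $\beta_i$, with $C_1L$ in place of $L$ and $C_1$ large. This costs $O(L^2)\cdot O(L^{2n-2})$.

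Let $X$ consist of the points whose component $y'$ is exceptional for one of these networks, the points with some $|s-\beta_i|<2^{-L}$, and the points with $s$ within $2^{-2L}$ of an endpoint of some $\beta_i+w_iI$. Here $I$ runs over the interpolation intervals. Then $|X|\le C2^{-L}$.

Off $X$, the number $s$ lies in exactly one interval $\beta_i+w_iI$, and $w_i\ge2^{-L}$. The indicators of all these intervals are computed exactly from the approximate $\beta_i$, with two steps $\mathsf H$ each. The identity
$$\prod_{j<k}\big(1+(1-w)^{2^j}\big)=\frac{1-(1-w)^{2^k}}{w}$$
computes $\nu=(s-\beta_i)/w_i$ at cost $O(L)$, with error $C2^{(2-C_1)L}$. The Lagrange polynomials of one interval cost $O(L)$ in total, using partial products from both ends. Their derivatives near that interval are at most $2^{CL}$.

As outputs, take the products of an indicator, a Lagrange polynomial of its interval, and an output of the network for the corresponding node. For large $C_1$, (6.3) gives the claim. ∎

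**Lemma 6.7.** *Let $\mathsf T$ be an increasing affine map of $\mathbb R$, and let $I_k=\mathsf T^kI_0$, $0\le k<2^p$, be disjoint compact intervals. Let $t(x)$ and $F(x,k)$ be networks, where $k$ is supplied through its binary digits. Suppose $F(x,k)=0$ unless $t(x)\in I_k$. Then $\sum_kF(x,k)$ is a network of size at most $C(p+\operatorname{size}t+\operatorname{size}F)$.*

*Proof.* Let $G_j$ be the gap between $I_{2^j-1}$ and $I_{2^j}$. Let $s_j$ be a step that changes only in the middle third of $G_j$, with value $0$ on the side of $I_0$ and $1$ on the other side. Let $g_j$ vanish on that middle third and equal $1$ outside $G_j$.

Start with $t=t(x)$ and $g=1$. For $j=p-1,\dots,0$, set $d_j=s_j(t)$, multiply $g$ by $g_j(t)$, and replace $t$ by $(1-d_j)t+d_j\mathsf T^{-2^j}t$. Output $g$ times $F$ evaluated at the digits $d_j$.

If $t(x)\in I_k$, then $g=1$ and the $d_j$ are the digits of $k$. If $t(x)$ lies in no $I_k$, then either $g=0$, or all $d_j\in\{0,1\}$ and $F=0$. ∎

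**Lemma 6.8.** *Fix a cube $Q'\subset\mathbb R^d$. The following hold with constants independent of $\tau$.*

1. *For a tame family $J(y,\tau)$, $y\in\mathbb R^d$, and any $\tau,L$, there is a network $\Phi$ of size at most $CL^{2d}$ with the following property. If $\bar J(\cdot,\tau)\le2^L$ and $\|J(\cdot,\tau)\|_{C^2(\mathbb R^d)}\le2^L$, then $J(\cdot,\tau)$ is within $C2^{-L}$ of $V(\Phi)$ in $C^1(Q')$.*
2. *For a definable family of sets $Y_\tau$ and $0<r<\frac12$, there is a network $\chi$ of size at most $C\log^{2d}(1/r)$ such that, on $Q'$, we have $0\le\chi\le1$, $|\nabla\chi|\le C/r$, $\chi=1$ on $Y_\tau$, and $\chi=0$ at distance more than $r$ from $Y_\tau$.*

*Proof.* Let $h=2^{-2L}$. Apply Lemma 6.6 on a larger cube, with a large multiple of $L$, so that $|X|<h^d$. The mean number of points of $y_0+h\mathbb Z^d$ in $X$, over $y_0\in[0,h)^d$, is $|X|h^{-d}<1$. So some grid $y_k=y_0+hk$ misses $X$.

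Let $\mathsf B$ be the centred tensor-product quadratic B-spline. Replace each output $\phi$ by $\sum_k\phi(y_k)\mathsf B((y-y_k)/h)$, summed over the grid points in the larger cube. Split $k$ into residue classes modulo $4$ and apply Lemma 6.7 in each coordinate. The new outputs form a network of size $CL^{2d}$.

The spline operator is local and reproduces affine functions. Its $C^1$ error is therefore at most $Ch\|J\|_{C^2}$, plus $C/h$ times the error at the grid points. This proves part 1.

For part 2, take $h=r/(4\sqrt d)$. Approximate the indicator of the $r/2$-neighbourhood of $Y_\tau$ within $\frac14$ at all grid points. Round it exactly by $\mathsf H(2\,\cdot-\frac12)$, and apply the spline operator. ∎

### 6.4. The solution near interfaces and edges

Let $\Gamma=\bigcup_{i\ge0}\partial\Omega_i$. Let $E$ be the set of points of $\Gamma$ near which $\Gamma$ is not a $C^2$ hypersurface. Both sets are compact and semialgebraic, and $\dim E\le d-2$. When $d=2$, the variable $z$ below is absent and $Z$ is empty.

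**Lemma 6.9.** *There are a compact semialgebraic set $Z\subset E$ of dimension at most $d-3$ and a finite semialgebraic partition of $E\setminus Z$ into sets $S$. Each $S$ has a polynomial map $\Psi=(\pi,P):\mathbb R^d\to\mathbb R^{d-2}\times\mathbb R^2$ with $P=0$ on $S$. Put $S_\eta=\{x\in S:\operatorname{dist}(x,Z)\ge\eta\}$. For small $\eta$, the following hold with $\ell=\ell(\eta)=\eta^C\le\eta$.*

1. *The $\ell$-neighbourhoods $\mathcal N_S$ of the $S_\eta$ are disjoint. On $\mathcal N_S$, the map $\Psi$ is injective, $|(D\Psi)^{-1}|\le1/\ell$, and $P$ vanishes only on $S$.*
2. *For each $x_0\in S_\eta$ there are $\beta\in(0,1]$ and at most $C$ directions in $\mathbb R^2$, at mutual angles at least $\beta$, such that every nonzero $P(x)$ with $x\in\Gamma\cap B(x_0,\ell)$ is within angle $\eta\beta$ of one of them.*
3. *If $\operatorname{dist}(x,E)\ge\eta$ and $s\le\ell$, then $\Gamma\cap B(x,4s)$ lies within $\eta s$ of a hyperplane.*

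*Proof.* Outside a set of dimension at most $d-3$, the set $E$ is locally cut out by two polynomials with independent gradients. These can be chosen among finitely many generators of the ideal of its Zariski closure. Complete them by a coordinate projection $\pi$ to a local diffeomorphism. By cell decomposition, split into pieces on which $\pi$ is injective, and put all lower-dimensional pieces and frontiers into $Z$.

The set $\{(x,P(x)/|P(x)|):x\in\Gamma,\ P(x)\ne0\}$ has dimension at most $d-1$, so its frontier has dimension at most $d-2$. After enlarging $Z$, the fibres of this frontier over $S$ are finite, and of bounded cardinality. They give the directions in part 2 in a neighbourhood of each point of $S$.

For fixed $\eta$, compactness now gives all three statements for every sufficiently small $\ell>0$. The set of valid pairs $(\eta,\ell)$ is semialgebraic. A positive semialgebraic function of $\eta$ is at least $\eta^C$ near $0$, so $\ell=\eta^C$ is valid. ∎

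The next lemma tolerates arbitrary material inside a thin layer. Its constants are polynomial in the ellipticity bound, and its exponent of $\eta$ is fixed.

**Lemma 6.10.** *Let $M\ge2$, let $0<s,\eta\le1$, and suppose $-\nabla\cdot(A\nabla u+\mathbf F)=f$ in $B_{4s}=B(x_0,4s)$. Let $A_0,\mathbf F_0$ be constant on each side of a hyperplane $\Pi$. Assume that $A,A_0$ are symmetric with eigenvalues in $[1/M,M]$, that $|f|,|\mathbf F|,|\mathbf F_0|\le M$, and that $|A-A_0|+|\mathbf F-\mathbf F_0|\le M\eta$ outside the $\eta s$-neighbourhood $\Pi'$ of $\Pi$. Then, for $|h|\le\eta s$,*
$$\int_{B_s\cap\Pi'}|\nabla u|^2+\int_{B_s}|\nabla u(\cdot+h)-\nabla u|^2\le M^C\eta\int_{B_{4s}}(1+|\nabla u|^2).$$

*Proof.* Rescale to $s=1$, replacing $u$ by $u(x_0+s\,\cdot)/s$, and subtract the mean of $u$. Let $N^2$ be the integral on the right. Take $\chi\in C_c^\infty(B_4)$ equal to $1$ on $B_2$, and extend $A$ by $A_0$. Then $v=\chi u$ solves, on $\mathbb R^d$,
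$$-\nabla\cdot(A\nabla v-uA\nabla\chi+\chi\mathbf F)+v=\chi(f+u)-(A\nabla u+\mathbf F)\cdot\nabla\chi.$$
Let $w\in H^1(\mathbb R^d)$ solve the same equation with $A_0,\mathbf F_0$ on the left. Tangential difference quotients bound the tangential derivatives of $\nabla w$. The equation then bounds the second normal derivative on each side. Thus $\|\nabla w\|_{H^1(\mathbb R^d\setminus\Pi)}\le M^CN$.

For $g\in H^1(\mathbb R^d\setminus\Pi)$, the trace inequality on parallel hyperplanes gives
$$\int_{\Pi'}|g|^2+\int|g(\cdot+h)-g|^2\le C\eta\|g\|^2_{H^1(\mathbb R^d\setminus\Pi)}.$$
This proves the claimed bound for $w$. It also shows, by the energy estimate, that
$$\|\nabla(v-w)\|_{L^2}\le M\|(A-A_0)(\nabla w-u\nabla\chi)+\chi(\mathbf F-\mathbf F_0)\|_{L^2}\le M^C\sqrt\eta\,N.$$
Since $v=u$ on $B_2$, the lemma follows. ∎

Call a positive number *moderate* if it lies between two fixed powers of $\kappa$. Fix $\eta_0=\kappa^{-6}$ and $\ell_0=\ell(\eta_0)$, and let $\mathcal N_S$ be the corresponding neighbourhoods. Put $\mathcal O_S=\pi(S_{\eta_0})$. By part 1 of Lemma 6.9,
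$$\Psi(B(x,s))\supset B(\Psi(x),\ell_0s)\qquad\text{whenever }B(x,s)\subset\mathcal N_S.\tag{6.4}$$

In the coordinates $(z,y)=\Psi(x)$, the solution satisfies an equation $-\nabla\cdot(A\nabla u+\mathbf F)=f$. Here $A=a\mathbf G$ with $\mathbf G$ smooth, and $bu$ has been absorbed into $f$. Fix a moderate $M\ge1/\ell_0$ that bounds $u,f,\mathbf F,A^{\pm1},\mathbf G^{\pm1}$ and the Lipschitz constants of $A,\mathbf F$ within each material. Write
$$\mathcal C_r=\{|z|<r,\ |y|<r\},\qquad\mathcal A=\{\tfrac12\le|y|\le2\},\qquad\mathcal A'=\{\tfrac14<|y|<4\}.$$

The following lemma is the key step.

**Lemma 6.11.** *For every moderate $\eta<1$ there is a moderate $r_*\le\eta$, independent of the data, with the following property. For each $S$ and $z_0\in\mathcal O_S$ there is a function $W(y)$ such that*
$$\|u(z_0+r_*z,r_*y)-W(y)\|_{H^1(\mathcal C_4)}\le\eta.$$
*The functions $W_\sigma=W(2^{-\sigma}\cdot)$, $\sigma>0$, satisfy the following, with $C$ independent of $\eta$.*

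1. *The map $\sigma\mapsto W_\sigma\in H^1(D_4)$ extends holomorphically to $\operatorname{Re}\sigma>0$, with norm at most $M^C$.*
2. *For real $\sigma>0$ and $|h|<\frac14$, we have $\|W_\sigma(\cdot+h)-W_\sigma\|_{H^1(\mathcal A)}\le M^C|h|^{1/4}$.*

*Proof.* Translate $z_0$ to $0$. Let $\eta'\le\min(\eta,\eta_0)$ and $t<\frac14$ be moderate numbers, to be chosen. Put $s_0=\ell_0\ell(\eta')/3$.

*Step 1: replacement by a wedge.* By (6.4) and part 2 of Lemma 6.9, the interface in $\mathcal C_{2s_0}$ lies in a union $\mathcal S$ of sectors of half-angle $\eta'\beta$, together with the axis $y=0$. Each complementary wedge is connected, so it lies in one material.

Between consecutive directions, freeze the data of that material at the origin. This defines $\mathbf F_0$ and $A_0=a_0(y/|y|)\mathbf G(0)$. Outside $\mathcal S$ they differ from $\mathbf F$ and $A$ by at most $CMs_0$.

Cover $\mathcal S\cap\mathcal C_{s_0}$, off the axis, by balls of radius $\beta|y|/100$ centred at its points $(z,y)$. Choose them so that the fourfold dilates have bounded overlap. Each dilate meets only one sector, and Lemma 6.10 applies to it with $C\eta'$ in place of $\eta$. Summing and using (6.2), we get
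$$\int_{\mathcal S\cap\mathcal C_{s_0}}|\nabla u|^2\le M^C\eta'\int_{\mathcal C_{2s_0}}(1+|\nabla u|^2)\le M^C\eta's_0^{d-2}.$$

Let $w$ solve $\nabla\cdot(A_0\nabla w)=0$ in $\mathcal C_{s_0}$ with the boundary values of $u$. The energy estimate bounds $\nabla(u-w)$ in terms of $(A-A_0)\nabla u$, $\mathbf F$ and $f$. After rescaling the variables so that $s_0=1$, this gives
$$\|\nabla(u-w)\|^2_{L^2(\mathcal C_1)}\le M^C\eta',\qquad\|\nabla w\|_{L^2(\mathcal C_1)}\le M^C.$$

*Step 2: reduction to two dimensions.* Since $A_0$ does not depend on $z$, the $z$-derivatives of $w$ solve the same equation. Apply Caccioppoli's inequality $d+1$ times, and then Sobolev's embedding in $z$. The map $z\mapsto\nabla w(z,\cdot)\in L^2(D_{1/2})$ then has $C^1$ norm at most $M^C$ on $|z|<\frac12$.

In particular $\nabla_zw(z,\cdot)$ is bounded in $H^1(D_{1/2})\subset L^4$. Its norm in $L^2(D_t)$ is therefore at most $M^C\sqrt t$. On the slice $z=0$, with $\mathbf G(0)$ written in blocks,
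$$\big\|\nabla_y\cdot(a_0\mathbf G_{yy}\nabla_yw+a_0\mathbf G_{yz}\nabla_zw)\big\|_{L^2(D_{1/2})}\le M^C.$$

Let $W$ solve $\nabla\cdot(a_0\mathbf G_{yy}\nabla W)=0$ in $D_t$ with the boundary values of $w(0,\cdot)$. Then $\|\nabla_y(w(0,\cdot)-W)\|_{L^2(D_t)}\le M^C\sqrt t$. Combining these estimates,
$$t^{2-d}\|\nabla(u-W)\|^2_{L^2(\mathcal C_t)}\le M^C(t+t^{2-d}\eta'),\qquad\|\nabla W\|_{L^2(D_t)}\le M^C.$$

Put $r_*=s_0t/(8M)$ in the original units, and rescale so that $r_*=1$. Add a constant to $W$ so that $u-W$ has mean zero on $\mathcal C_4$. Choose first $t$ and then $\eta'$ small. Poincaré's inequality gives the asserted approximation, and $\|W\|_{H^1(D_{8M})}\le M^C$.

*Step 3: separation of variables.* Some ellipse $\{y\cdot\mathbf G_{yy}^{-1}y<\mathrm{const}\}$ lies between $D_8$ and $D_{8M}$. Map it linearly onto the unit disc. This commutes with dilations and turns the equation into $\nabla\cdot(a_1(\theta)\nabla W)=0$ with scalar $a_1$. Since $W$ has finite energy,
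$$W=\sum_{j\ge0}\alpha_j\rho^{\lambda_j}\phi_j(\theta),\qquad-(a_1\phi_j')'=\lambda_j^2a_1\phi_j,\qquad\lambda_j\ge0.$$
The terms are orthogonal for the norm $\int a_1(|W|^2+|\nabla W|^2)$. Passing to $W_\sigma$ multiplies them by $2^{-\sigma\lambda_j}$. The $\lambda_j$ are real, so these factors have modulus at most $1$ when $\operatorname{Re}\sigma>0$. This proves part 1, however small the $\lambda_j$ are.

The series also bounds $\rho\partial_\rho W_\sigma$ in $H^1(\{\rho<\frac12\})$, and $\partial_\theta(a_1\partial_\theta W_\sigma)=-a_1(\rho\partial_\rho)^2W_\sigma$. Hence, on $\mathcal A'$, we have $\nabla W_\sigma=\mathbf g_1+a_0^{-1}\mathbf g_2$ with $\|\mathbf g_i\|_{H^1(\mathcal A')}\le M^C$. The set where $a_0(\cdot+h)\ne a_0$ has measure at most $C|h|$ in $\mathcal A$. Hölder's inequality and $H^1\subset L^4$ give part 2. ∎

We also need an inequality that follows from Poincaré's inequality along a chain of concentric dyadic discs:
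$$\|w(2^{-\sigma}\cdot)\|_{L^2(\mathcal A')}\le C(1+\sigma)\|w\|_{H^1(D_4)},\qquad\sigma\ge0.\tag{6.5}$$

### 6.5. Proofs of the upper bounds

*Proof of Theorem 4.1.* We prove (6.1). Let $r_*\le\ell_0^2/4$ be moderate; it will be fixed in Step 2.

*Step 1: a moderate number of scales suffices.* Lemma 6.8 provides the following network cutoffs. The function $\chi$ is $0$ within $2\eta_0$ of $Z$ and $1$ beyond $3\eta_0$. The function $\chi_S$ is $1$ within $\ell_0/3$ of $S_{\eta_0}$ and $0$ beyond $2\ell_0/3$.

Put $\Theta(y)=1-\mathsf H((|y|^2-1)/3)$ and $\psi(y)=\Theta(y)-\Theta(2y)$, so that $\psi$ is supported in $\mathcal A$. Define
$$\psi_0=\chi\Big(1-\sum_S\chi_S\Theta(2P/r_*)\Big),\qquad\psi_{S,n}=\chi\chi_S\,\psi(2^nP/r_*)\quad(n\ge1),$$
where $P$ is the map belonging to $S$. These functions sum to $\chi$ off $E$.

Suppose $\chi\chi_S\ne0$ and $|P|\le r_*$ at a point $x$. By (6.4), $\Psi^{-1}(\pi x,0)$ lies within $\ell_0/4$ of $x$, and so belongs to $S_{\eta_0}$. Thus $\pi x\in\mathcal O_S$, and $\chi_S=1$ near $x$. In particular $|\nabla\psi_0|\le C/r_*$. Also, $\psi_0$ vanishes within $cr_*$ of $E$.

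For an integer $T$, put $c_n=\min\{1,(2-n/T)_+\}$ and $\Xi=\psi_0+\sum_{S,n}c_n\psi_{S,n}$. The $3\eta_0$-neighbourhood of $Z$ has volume $O(\eta_0^3)$. The cutoff in $y$ defined by the $c_n$ has gradient $O(1/(T|y|))$ on $O(T)$ dyadic annuli. Hence
$$\|1-\Xi\|^2_{H^1(Q)}\le C\eta_0+M^C/T.$$
The function $1-\Xi$ has compact support in $Q$. By (6.2), there is a moderate $T$, independent of $r_*$, with
$$\|u-\Xi u\|_{H^1(Q)}\le C/\kappa.\tag{6.6}$$

*Step 2: interpolation across scales.* Fix $S$. For $0<\sigma\le4T$, define
$$u_\sigma(z,y)=u(z,r_*2^{-\sigma}y),\qquad\|e\|_\sigma^2=\int_{\mathcal O_S\times\mathcal A}|e|^2+|\nabla_ye|^2+r_*^24^{-\sigma}|\nabla_ze|^2.$$
The Dirichlet integral in $y\in\mathbb R^2$ is scale invariant, so
$$\big\|\psi_{S,n}\,e(\pi x,2^nP/r_*)\big\|_{H^1(Q)}\le M^C\|e\|_n.\tag{6.7}$$

Let $k$ be a semialgebraic $C^2$ probability density supported in the unit ball. Set $u_\sigma$ to zero unless $y\in\mathcal A'$ and $\operatorname{dist}(z,\mathcal O_S)<2r_*$. For a moderate $r<\frac14$, put
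$$U_\sigma(z,y)=\int k(z',y')\,u_\sigma(z-r_*z',y-ry')\,dz'\,dy'.$$

Consider a patch $|z-z_0|<r_*$ with $z_0\in\mathcal O_S$, and use the normalized measure $r_*^{2-d}dz$ on it. Lemma 6.11 and (6.5) give, on this patch,
$$\|u_\sigma-W_\sigma\|_\sigma\le CT\eta,\qquad\|U_\sigma-W_\sigma\|_0\le CT\eta+M^Cr^{1/4}.$$
For the second bound, mollify $u_\sigma-W_\sigma$, letting $y$-derivatives fall on the function and $z$-derivatives on the kernel. Then use part 2 of Lemma 6.11.

By part 1 of that lemma, (6.3) applies to $\nu\mapsto W_{4T\nu}$ with $c=1$. Put $\sigma_j=4T\nu_j$ and assume $2^L\ge4T$. Cover $\mathcal O_S$ by $O(r_*^{2-d})$ patches and sum. Since $\|\cdot\|_n\le\|\cdot\|_0$, we obtain for $1\le n\le2T$
$$\Big\|u_n-\sum_j\Lambda_j\big(\tfrac n{4T}\big)U_{\sigma_j}\Big\|_n\le M^C2^{-L}+CL\big(T\eta+M^Cr^{1/4}\big).\tag{6.8}$$
Choose $L=O(\log\kappa)$, and then moderate $r$ and $\eta\le\ell_0^2/4$, so that the right side is at most $1/(\kappa TM^C)$, with the constant of (6.7). This fixes $r_*$.

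*Step 3: networks for the selected scales.* In the original variables, $U_\sigma(z,y)=\int\omega u\,dx$. The weight $\omega$ is semialgebraic in $x$, $(z,y)$ and the real parameters
$$\tau=(\eta_0,\ell_0,r_*,r,2^{-\sigma}).$$
By (6.5), $\|\omega\|_*$ has a moderate bound for $\sigma\le4T$. By (6.2), so does $\|U_\sigma\|_{C^2}$.

Lemmas 6.5 and 6.8 now give networks $\Phi_{S,j}$ of size $O(\log^{2d}\kappa)$ whose spans approximate $U_{\sigma_j}$ in $C^1$ to any prescribed moderate accuracy. Uniformity in $\tau$ is essential here, because $2^{-\sigma_j}$ can be exponentially small in a power of $\kappa$.

*Step 4: the region away from the edges.* Let $\eta_1\le cr_*$ be moderate. Cover $Q_1=\{x\in Q:\operatorname{dist}(x,E)\ge\eta_1\}$ by balls of radius $\ell(\eta_1)$ centred in $Q_1$, whose fourfold dilates have bounded overlap. By part 3 of Lemma 6.9, Lemma 6.10 applies in each ball.

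Let $U_0$ be the mollification of $u$ by $k$ at radius $\eta_1\ell(\eta_1)$. Summing over the balls gives $\|u-U_0\|_{H^1(Q_1)}\le\kappa^C\sqrt{\eta_1}$. For a suitable moderate $\eta_1$, it follows that $\|\psi_0(u-U_0)\|_{H^1(Q)}\le1/\kappa$. As in Step 3, the span of a network $\Phi_0$ of size $O(\log^{2d}\kappa)$ approximates $U_0$ in $C^1(Q)$ within $r_*/\kappa$.

*Step 5: assembly.* The outputs of $\Phi$ are $\psi_0\phi$, for the outputs $\phi$ of $\Phi_0$, and
$$\sum_{n=1}^{2T}c_n\,\Lambda_j\big(\tfrac n{4T}\big)\,\psi_{S,n}(x)\,\phi\big(\pi x,\,2^nP(x)/r_*\big),$$
for the outputs $\phi$ of $\Phi_{S,j}$. By (6.6)–(6.8) and Steps 3 and 4, $u$ is within $C/\kappa$ of $V(\Phi)$ in $H^1(Q)$.

It remains to count. The polynomial $P$ is computed exactly. From the binary digits of $n$, a network of size $O(\log T)$ computes $n$ and $2^n$. For integer $n$, each number $c_n\Lambda_j(n/4T)$ costs $O(L)$.

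The $n$th summand vanishes unless $|P/r_*|^2\in4^{-n}[\frac14,4]$. These intervals are disjoint within each residue class of $n$ modulo $3$. So Lemma 6.7 computes the sum at a constant multiple of the cost of one summand. There are $O(\log^2\kappa)$ nodes $j$, and (6.1) follows.

Finally, consider tanh. On a bounded interval, $t^2(1+\tanh Kt)/2\to t_+^2$ in $C^1$ as $K\to\infty$. Squares, and hence products, are $C^1$ limits of rescaled second differences of tanh. So $\Phi$ is a limit in $C^1(\overline Q)$ of tanh networks of comparable size. The best approximations from $V(\Phi)$ form a bounded set, so their coefficients in a basis of outputs are bounded. A sufficiently close tanh network therefore serves for all admissible data. ∎

*Proof of Theorem 4.2.* We return to the original $\kappa$ and $\varepsilon$. Take $\gamma=C(\kappa/\varepsilon)^6$, and apply Theorem 4.1 with accuracy $\varepsilon/\gamma$. Let $v_0$ minimize $\frac12\mathcal B(v,v)-\mathcal R(v)$ over $V(\Phi)$, with integrals over $Q$. It is the $\mathcal B$-orthogonal projection of $u_\gamma$. So Lemma 6.1 gives $\|u^*-v_0\|_E\le\varepsilon/2$. Also $\|v_0\|_{H^1}\le C\kappa$.

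Split $\Omega_1,\dots,\Omega_I$ into finitely many pieces of diameter at most $r_0/2$, and keep $Q\cap\Omega_0$ as one more piece. Let $\mathcal P$ be the space of piecewise polynomials of degree $L$. It has dimension $O(L^d)$. By Taylor expansion it approximates all admissible data uniformly within $C\kappa2^{-L}$.

Consider the span of all products of an element of $\mathcal P$ with at most two outputs of $\Phi$ or first derivatives of outputs. By Tchakaloff's theorem [24], a finite-dimensional space of integrable functions containing the constants is integrated exactly by a positive rule with at most as many points as its dimension. Take such a rule, with points off $\Gamma$.

The rule is exact for $1$ and for $|\nabla v|^2+v^2$ with $v\in V(\Phi)$. By the Cauchy–Schwarz inequality, the discrete versions of $\mathcal B$ and $\mathcal R$ therefore differ from the exact ones by at most $C\kappa2^{-L}$ in norm on $V(\Phi)\subset H^1(Q)$.

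For $L=C\log(\kappa/\varepsilon)$, the discrete form is coercive and
$$\|u_m-v_0\|_{H^1}\le C\kappa^22^{-L}\le\varepsilon/(2\sqrt\kappa).$$
The number of points is $O(L^d\cdot L^{4d+4})$. ∎

### 6.6. Proof of the lower bounds

**Lemma 6.12.** *If $g$ is a polynomial of degree at most $p$ with $g(0)=0$, then $\{\rho>0:0.1\le|g(\rho)|\le1.4\}$ has measure at most $9p$ for $d\rho/\rho$.*

*Proof.* Assume $g\ne0$, and let $\zeta_j$ be its nonzero roots. Then $\log|g(e^s)|=G(s)+e(s)$, where
$$G(s)=\mathrm{const}+ks+\sum_j(s-\log|\zeta_j|)_+,\qquad k\ge1,$$
and $|e(s)|\le-\sum_j\log(1-e^{-|s-\log|\zeta_j||})$. Hence $\int|e|\le p\pi^2/3$. At points of the set where $|e|\le1$, the value $G(s)$ lies in an interval of length $2+\log14<5$. Since $G'\ge1$, the measure is at most $5+p\pi^2/3\le9p$. ∎

*Proof of Theorem 5.1. Parts 1 and 2.* We have $\|U\|_E^2=\lambda\int a\phi^2\,d\theta$. Consider only the radial derivative of the error. For a set of angles of positive measure, the function $g(\rho)=\rho\,\partial_\rho v/(\lambda\phi(\theta))$ satisfies
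$$\int_0^1|g-\rho^\lambda|^2\,\frac{d\rho}\rho\le\frac1{16\lambda}.$$
For $d\rho/\rho$, the set $\{\frac12\le\rho^\lambda\le1\}$ has measure $(\log2)/\lambda$, while $\{|g-\rho^\lambda|>0.4\}$ has measure at most $0.391/\lambda$. So $0.1\le g\le1.4$ on a set of measure at least $0.3/\lambda$.

By Lemma 6.12, the degrees of the polynomials representing $v$ on almost every such ray sum to at least $1/(30\lambda)\ge\sqrt\kappa/40$. This is part 1.

On a ray, a ReQU network with $N$ neurons is represented by at most $2^N$ polynomials of degree at most $2^N$. At depth $D$ the degrees are at most $2^D$, and each layer multiplies the number of intervals by at most $1+N2^D$. Thus both $4^N$ and $2^D(1+N2^D)^D$ are at least $\sqrt\kappa/40$. This is part 2.

*Part 3.* Since $a|\nabla U|^2=\kappa\lambda^2\rho^{2\lambda-2}$, the total energy is comparable to $\sqrt\kappa$. The fraction of it in $\{\rho<s\}$ is $s^{2\lambda}$. Let $Y$ be the set where
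$$\tfrac14\le\rho^\lambda\le e^{-1/4}\qquad\text{and}\qquad|\nabla v-\nabla U|\le\tfrac12|\nabla U|.$$
By Chebyshev's inequality, $Y$ carries a fraction at least $e^{-1/2}-\frac1{16}-\frac14>\frac14$ of the energy.

The network is affine on each of at most $2^N$ convex cells. Cut them by a cubic grid of side $\frac14$. At most $C2^N$ of the resulting convex cells meet $Y$, and these lie in $\{\rho<1\}$.

Let $K$ be such a cell, with gradient $\mathbf g$. Put $s=\sup_{K\cap Y}\rho$ and define $\mu$ by $|K\cap Y|=\mu s^2$. On $Y$ we have $c\kappa^{-1/2}\le\rho|\nabla U|\le C$, so $c\kappa^{-1/2}\le s|\mathbf g|\le C$. The energy of $v$ is at most $C\sqrt\kappa$. It follows that
$$|K|\le C\kappa^{3/2}s^2,\qquad\int_{K\cap Y}\hat a|\nabla U|^2\le C\kappa\mu.\tag{6.9}$$

The azimuthal angles of the points of $K\cap Y$ fill a set of measure at least $c\mu$. So $K$ contains three points within $s$ of the edge circle whose angles are mutually at least $c\mu$ apart. The horizontal projection of $K$ therefore has area at least $c\mu^3-Cs$.

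The projection of $K\cap Y$ has area at most $Cs$, so $K$ has a vertical chord of length at least $c\mu s$. The chord length is concave on the projection of $K$. Hence $|K|$ is at least one third of the longest chord times the projected area.

Thus either $\mu^3\le Cs$ or $|K|\ge c\mu^4s$. By (6.9), both cases give $\mu\le C\kappa s^{1/4}\le C\kappa e^{-1/(16\lambda)}$. Summing the energies over the cells,
$$\sqrt\kappa\le C\,2^N\kappa^2e^{-1/(16\lambda)}.$$
Since $1/\lambda\ge\frac\pi4\sqrt\kappa$, this yields $N\ge c\sqrt\kappa$ for large $\kappa$. ∎

## 7. Summary

For elliptic interface problems with semialgebraic geometry, deep ReQU and tanh networks converge in the energy norm with size polylogarithmic in both the accuracy and the contrast. A convex empirical loss on polylogarithmically many points attains this accuracy. Piecewise polynomials, ReQU networks of bounded depth and ReLU networks all require a power of the contrast.

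The gain comes from two facts. Near an edge, the solution is nearly holomorphic in the logarithm of the distance to the edge. A deep network with exact multiplication can locate that distance among $T$ dyadic scales at cost $O(\log T)$.

The exponent $2d+2$ is probably not optimal. It also remains open whether similar bounds hold for strongly anisotropic materials or non-algebraic edges, and whether gradient-based training can find suitable hidden layers.
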